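# When Small Errors Take Control: Sharp Thresholds for Steering Policy Gradient with Imperfect Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** An error in a proxy reward may harm policy gradient, leave it unaffected, or help it. We determine how much an error of a given size can do when outputs consist of $H$ tokens. Errors much smaller than $H^{-1/2}$ have no effect over bounded training time. At a constant multiple of $H^{-1/2}$, a fixed and explicit error can force training along any prescribed path on which the ground truth reward increases, and hold the policy at its end forever. The same error works for every architecture satisfying concentration and controllability conditions, with bounds independent of the number of parameters. For a general path, the error required tends to exactly half the largest drop in ground truth reward along it. For linear softmax policies, with no assumption on output length, we also show that every policy in the class is exactly the result of training on some fixed reward. As an application, two reward models can both have perfect ranking accuracy and vanishing error while one teaches a near-optimal policy and the other teaches almost nothing.

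## 1 Introduction

Reinforcement learning for language models optimizes a *proxy* reward in place of an unavailable *ground truth* reward. Shang et al. [1] recently showed that the difference between the two need not be harmful. For a linear softmax policy with one input and three reward levels, giving minimal reward to a mediocre output can reduce the training time from $\Omega(p^{-14/13})$ to $O(p^{-1})$, where $p$ is the initial probability of the best output. They also found that even refined ranking metrics predict the outcome of training poorly, and suggested that such metrics have an inherent ceiling.

These findings raise a general question. *Which training outcomes can a reward error of a given size produce?* There is one evident constraint. The expected proxy reward never decreases, so under an error of size $\delta$ the ground truth reward never drops by more than $2\delta$. One might expect much stronger constraints, with a nearly correct reward giving nearly the same training run.

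We prove that for long outputs the evident constraint is the only one (Section 3). We describe a policy by its *profile*, the typical value of an output statistic such as token frequencies or a pooled embedding, and ask which paths of profiles an error can impose. Table 1 gives the answer.

| Size of the error | What a fixed error can do | Result |
|---|---|---|
| $o(H^{-1/2})$ | Nothing, over bounded training time | Proposition 2 |
| Large constant times $H^{-1/2}$ | Impose any given uphill path and its stopping point | Theorem 1 |
| Constant $\delta$ | Impose any path that drops by less than $2\delta$, and none that drops by more | Theorem 2 |

*Table 1: Reward errors categorized by size, for outputs of length $H$.*

The mechanism is that a long output reveals the current profile to accuracy $H^{-1/2}$. A fixed reward can therefore respond to the state of the learner, as an adaptive teacher would. A penalty of height $H^{-1/2}$ spread over a distance $H^{-1/2}$ exerts a force of constant order. We use it to build walls around the desired path, and the ground truth reward then drives the policy along it. The error is additive, bounded, and does not depend on the network's gradients.

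Short outputs do not reveal the policy. For them we give a different, topological argument. In the linear softmax model of [1], with arbitrary features and any number of inputs, some fixed proxy reaches any given policy exactly (Theorem 3). Thus the benefit of reward errors in that model is limited only by what the policy class can represent.

Sections 4 and 5 apply these results to reward model evaluation and to partial credit.

## 2 Preliminaries

Inputs $x$ are drawn from a distribution $\mathcal D$ with full support on a finite set $\mathcal X$. Outputs $y$ lie in a finite set $\mathcal Y$. The policy $\pi_\theta(y|x)$ is positive and $C^2$ in $\theta\in\mathbb R^D$. Norms are Euclidean or operator norms unless marked otherwise.

### 2.1 Reinforcement Learning with a Proxy Reward

The ground truth and proxy rewards are functions $r_{\rm G},r_{\rm P}:\mathcal X\times\mathcal Y\to\mathbb R$, with expectations $V_{\rm G}(\theta)$ and $V_{\rm P}(\theta)$. The *size* of the error is $\|r_{\rm P}-r_{\rm G}\|_\infty$. All rewards are fixed throughout training. As in [1], training is gradient flow:
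$$\dot\theta_t=\nabla V_{\rm P}(\theta_t).$$
Since $\frac{d}{dt}V_{\rm P}(\theta_t)=\|\dot\theta_t\|^2$ and $V_{\rm P}$ is bounded, the flow exists for all time. Moreover,
$$V_{\rm G}(\theta_t)-V_{\rm G}(\theta_{t'})\le 2\|r_{\rm P}-r_{\rm G}\|_\infty\qquad\text{for all }t\le t'.\tag{1}$$

### 2.2 Evaluating a Proxy Reward

*Ranking accuracy* is the fraction of examples in a preference set on which $r_{\rm P}$ reproduces a strict preference of $r_{\rm G}$. The harm-aware and weighted variants of [1] excuse or reweight mistakes. All of these metrics equal one when $r_{\rm P}$ reproduces every strict preference.

## 3 Categorization of Reward Errors by Size

After the technical setting, we treat the three rows of Table 1 in order and then turn to short outputs. Full proofs are in Appendix A.

### 3.1 Technical Setting

**Profiles and paths.** Fix an embedding $\psi(x,y)\in\mathbb R^k$ and a constant $K\ge1$ with $\mathcal D(x)\ge 1/K$ for all $x$. For each input, fix two further objects:

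- A $C^2$ function $v_x:\mathbb R^k\to\mathbb R$ with $\|\nabla v_x\|,\|\nabla^2v_x\|\le K$. It gives the ground truth value of a profile.
- A $C^2$ path $\gamma_x:[0,1]\to\mathbb R^k$, with image $\Gamma_x$, that is *$K$-regular*:
$$\|\gamma_x'\|,\ \|\gamma_x''\|\le K,\qquad \|\gamma_x(s)-\gamma_x(s')\|\ge|s-s'|/K .$$

Every injective $C^2$ path with nonvanishing velocity is regular for some $K$. On tuples $z=(z_x)_{x\in\mathcal X}$ we use the inner product $\langle z,z'\rangle=\sum_x\mathcal D(x)\langle z_x,z_x'\rangle$ and its norm.

**Policy parameterization.** We allow any architecture that meets the following conditions. Expectations are over $y\sim\pi_\theta(\cdot|x)$.

**Definition 1.** A policy with initialization $\theta_0$ is *$K$-admissible* if it has $C^1$ profile maps $\mu_x:\mathbb R^D\to\mathbb R^k$, with Jacobians $J_x$ and $\mu_x(\theta_0)=\gamma_x(0)$, such that the following hold whenever every $\mu_x(\theta)$ is within $1/K$ of $\Gamma_x$.

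- **(C1) Length.** $\mathbb E\langle u,\nabla\ln\pi_\theta(y|x)\rangle^2\le K^2H\|u\|^2$ for all $x$ and $u$.
- **(C2) Concentration.** For all $x$, $\ \mathbb E\|\psi-\mu_x\|^4\le K^4/H^2$, $\ \|J_x\|\le K$, and $\|\partial_\theta\mathbb E\psi-J_x\|\le K/\sqrt H$.
- **(C3) Ground truth.** For all $x$, the function $\mathbb E\,r_{\rm G}(x,y)-v_x(\mu_x(\theta))$ and its gradient have norm at most $K/\sqrt H$.
- **(C4) Controllability.** Write $\mu=(\mu_x(\theta))_x$ and $Ju=(J_xu)_x$. For every $p\in\prod_x\Gamma_x$ there is $u\in\mathbb R^D$ with
$$\|u\|\le K\|p-\mu\|,\qquad\|Ju-(p-\mu)\|\le K\|p-\mu\|^2.$$

The default profile is $\mu_x=\mathbb E\psi$, and the slack in (C2) also permits its long-output limit. Condition (C1) holds for every autoregressive network with $K$-Lipschitz logits, because the $H$ token scores are martingale differences. Condition (C4) says that the network can move its profile toward the paths. It holds if $J$ has a bounded right inverse. It also holds for a smooth bi-Lipschitz $\mu$ whenever $p=\mu(\theta')$, by taking $u=\theta'-\theta$.

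**Example: finite-context networks.** Let outputs be strings of $H$ tokens from a vocabulary $\mathcal V$. Each token depends on $x$ and the previous $n\ge0$ tokens, with a fixed string in $\mathcal V^n$ padding the start. The table of all logits is an arbitrary $C^2$ function $\ell(\theta)$ satisfying
$$L^{-2}I\preceq\partial\ell\,\partial\ell^\top\preceq L^2I.$$
This includes tabular policies and linear softmax policies with linearly independent features. The ground truth applies a score $q_x:\mathcal V^{n+1}\to[-1,1]$ to the last $n+1$ tokens, as in checking a final answer, or averages that score over the output.

Let $\psi$ be the vector of $(n+1)$-gram frequencies, let $\mu_x$ be the stationary $(n+1)$-gram law, and let $v_x=\langle q_x,\cdot\rangle$. Profiles range over the convex set $\mathcal M$ of positive laws on $\mathcal V^{n+1}$ whose first $n$ and last $n$ coordinates have the same marginal. Here the profile determines the entire next-token table, so steering the profile steers the whole policy.

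**Proposition 1.** *For any regular paths in $\mathcal M$ there is a $K$, depending only on the paths, $L$, $n$, $|\mathcal V|$ and $\mathcal D$, such that every finite-context network with $\mu_x(\theta_0)=\gamma_x(0)$ for all $x$ is $K$-admissible for every $H$.*

**Limitations.** The analysis uses exact gradients and no KL penalty. Concentration is a real restriction: it fails if outputs fall into several well-separated clusters under $\psi$.

### 3.2 Benign Errors Below $H^{-1/2}$

We start with an elementary bound that identifies the relevant scale. Let $\theta^{\rm G}_t$ be the trajectory under $r_{\rm G}$, started at $\theta_0$.

**Proposition 2.** *Suppose that (C1) holds and $\|\nabla^2V_{\rm G}\|\le K$ within distance one of $\{\theta_t^{\rm G}:t\le T\}$. If the error has size $\delta\le e^{-KT}/\sqrt H$, then*
$$\|\theta_t-\theta_t^{\rm G}\|\le\delta\sqrt H\,(e^{Kt}-1)\qquad\text{for all }t\le T.$$

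> **Benign errors.** An error of size $o(H^{-1/2})$ has a vanishing effect on any training run of bounded duration.

### 3.3 Errors of Order $H^{-1/2}$ That Select Any Uphill Path

**Definition 2.** Training *$(\epsilon,T)$-follows* the paths if for each $x$ there is a continuous $s_x:[0,\infty)\to[0,1]$ with $s_x(0)=0$ such that
$$\|\mu_x(\theta_t)-\gamma_x(s_x(t))\|\le\epsilon\ \ \text{for all }t\ge0,\qquad s_x(t)\ge1-\epsilon\ \ \text{for all }t\ge T.$$

In words, the profile stays near its path, traverses it, and remains near the endpoint forever. Our main result is that a fixed error at the scale of Proposition 2 can enforce this.

**Theorem 1.** *Suppose that $\frac{d}{ds}v_x(\gamma_x(s))\ge1/K$ for all $x$ and $s$. Let $A=300K^8$, $H\ge A^6$ and $\delta=A^2/\sqrt H$, and define*
$$r_{\rm P}(x,y)=r_{\rm G}(x,y)-\min\Big\{\frac{A}{2\delta}\operatorname{dist}\big(\psi(x,y),\Gamma_x\big)^2,\ \delta\Big\}.\tag{2}$$
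*The error has size at most $\delta$. For every $K$-admissible policy, training on $r_{\rm P}$ $(5K^4\delta,\,128K^{10})$-follows the paths.*

*Proof sketch (full proof in Appendix A.3).* The penalty is wide compared with the fluctuations of $\psi$. Its policy gradient is therefore close to the gradient of the same penalty applied to the profile. The resulting restoring force exceeds the ground truth gradient well before the penalty saturates, so the profile cannot leave a thin tube around the path. Away from the endpoint, this force does not oppose motion along the path. The proxy gradient thus stays bounded away from zero until every profile nears its endpoint. Monotonicity of $V_{\rm P}$ prevents any later retreat. ∎

All bounds are polynomial in $K$ and have no further dependence on $D$ or $k$. The rate $H^{-1/2}$ is optimal: under the conditions of Proposition 2, a smaller order of error cannot hold training to a path that the ground truth trajectory leaves in bounded time.

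> **Steering errors.** An error of size $O(H^{-1/2})$ can choose how the policy improves and where it stops. It is beneficial or harmful according to that choice.

### 3.4 Constant Errors That Cross Valleys

Define the *drawdown* of a path by
$$\operatorname{dd}(\gamma_x)=\max_{s\le s'}\big[v_x(\gamma_x(s))-v_x(\gamma_x(s'))\big].$$

**Theorem 2.** *Let the paths be $K$-regular.*

*(a) For each $\eta>0$ there is a $C$, depending only on $\eta$, $K$, the paths and the $v_x$, with the following property. For every $H\ge C$ there is a proxy with*
$$|r_{\rm P}(x,y)-r_{\rm G}(x,y)|\le\tfrac12\operatorname{dd}(\gamma_x)+\eta\qquad\text{for all }x,y,$$
*under which every $K$-admissible policy $(C/\sqrt H,\,C)$-follows the paths.*

*(b) Suppose there is a single input. If some $K$-admissible policy $(\epsilon,T)$-follows $\gamma$ under a proxy $r_{\rm P}$, with $\epsilon\le1/K$, then*
$$\|r_{\rm P}-r_{\rm G}\|_\infty\ge\tfrac12\operatorname{dd}(\gamma)-2K^2\epsilon-K/\sqrt H .$$

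*Proof sketch (full proof in Appendix A.4).* A smooth bonus of size close to half the drawdown makes the path uphill, and Theorem 1 then applies. Part (b) follows from (1). ∎

> **Valley-crossing errors.** In the long-output limit, the error needed to impose a path is half its drawdown, whatever its shape and whatever the architecture.

For finite-context networks we obtain a statement about entire policies.

**Corollary 1.** *Fix $L$, and fix positive initial and target next-token tables with profiles $m_x^0\ne m_x^\star$.*

*(a) Suppose $v_x(m_x^\star)>v_x(m_x^0)$ for all $x$. Then one error of size $O(H^{-1/2})$ brings the table of every finite-context network with this initial policy within $O(H^{-1/2})$ of the target in time $O(1)$, and keeps it there.*

*(b) For a single input and an arbitrary target, let $\delta^\star=\frac12\max\{v(m^0)-v(m^\star),0\}$. For each $\eta>0$ and all large $H$, an error of size at most $\delta^\star+\eta$ achieves the same conclusion, and no error of size at most $\delta^\star-\eta$ does.*

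*Proof.* The segment from $m_x^0$ to $m_x^\star$ lies in $\mathcal M$, and $v_x$ is linear on it. Apply Proposition 1 with Theorem 1 or Theorem 2(a), noting that the table is a smooth function of the profile. The lower bound follows from (1) and (C3) at the two ends of training. ∎

### 3.5 Beneficial Errors for Short Outputs

We now drop Definition 1 and consider the policies of [1] with any number of inputs:
$$\pi_\theta(y|x)\propto\exp\langle\phi(x,y),\theta\rangle,\qquad\|\phi(x,y)\|\le1.$$
Let $Z$ be the set of nonzero differences $\phi(x,y)-\phi(x,y')$, assumed nonempty, and let $U=\operatorname{span}Z$. Put $\Sigma(\theta)=\mathbb E_x\operatorname{Cov}_{y\sim\pi_\theta(\cdot|x)}[\phi(x,y)]$, and let $\lambda_0>0$ be the least eigenvalue of $\Sigma(\theta_0)$ on $U$. Finally, define
$$\kappa=\min_{w\in U\setminus\{0\}}\ \max_{\|a\|=1}\ \min_{z\in Z:\ \langle w,z\rangle>0}\frac{\langle a,z\rangle}{\|z\|}.$$
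We have $\kappa>0$, because $a=w/\|w\|$ gives a positive value and only finitely many subsets of $Z$ occur.

**Theorem 3.** *Let $\theta^\star\in\mathbb R^D$ be arbitrary and set $R=\|\theta^\star-\theta_0\|$. For every $T>Re^{2R/\kappa}/\lambda_0$ there is a $w$ with $\|w\|\le1$ such that training on $r_{\rm P}=\langle w,\phi\rangle$ gives*
$$\pi_{\theta_T}=\pi_{\theta^\star}.$$
*The same holds for gradient ascent with any finite sequence of positive step sizes summing to $T$.*

*Proof sketch (full proof in Appendix A.5).* Brouwer's theorem gives a $w$ that either hits the target or points from its own final parameters to the target. In the second case the trajectory has bounded length. The reward variance then stays bounded below, which forces the parameters past the target in direction $w$, a contradiction. ∎

Consequently, for every ground truth, the best value of $V_{\rm G}(\theta_T)$ over fixed proxies in $[-1,1]$ tends to $\sup_\theta V_{\rm G}(\theta)$ as $T\to\infty$. No realizability or feature-geometry assumption is needed.

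## 4 Application I: A Ceiling for Reward Model Evaluation

Consider finite-context networks with a common initial policy and a final-answer check taking values in $\{0,1\}$. Assume that each $v_x$ is nonconstant on $\mathcal M$. Let
$$V^0=\sum_x\mathcal D(x)\,v_x(m_x^0),\qquad V^\star=\sum_x\mathcal D(x)\sup_{\mathcal M}v_x.$$
Since $\mathcal M$ is relatively open, no $m_x^0$ is a maximizer. In particular, $V^0<V^\star$.

**Corollary 2.** *For every $\epsilon>0$ and all large $H$, there are proxies $r^+$ and $r^-$ with errors of size $O(H^{-1/2})$ such that:*

1. *Both score one on every preference set, under ranking accuracy and all its variants in [1].*
2. *Under $r^+$, every network satisfies $V_{\rm G}(\theta_t)\ge V^\star-\epsilon$ from time $O(1)$ onward.*
3. *Under $r^-$, every network satisfies $V_{\rm G}(\theta_t)\le V^0+\epsilon$ at all times.*

*Proof.* Apply Theorem 1 to uphill segments from $m_x^0$. For $r^+$, choose endpoints whose values are within $\epsilon/2$ of the suprema. For $r^-$, choose endpoints that gain at most $\epsilon/2$. Condition (C3) gives items 2 and 3. The penalty in (2) lies in $[0,1)$, so every correct output still outranks every incorrect one. ∎

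Choosing between reward models by any of these accuracies can therefore forfeit essentially the whole gain from training. Mean squared error offers no guarantee at this level either, since it is $O(1/H)$ for both proxies. More generally, any score that predicts the final ground truth reward to within $(V^\star-V^0)/4$ must have Lipschitz constant $\Omega(\sqrt H)$ in the uniform norm on rewards. Together with Proposition 2, this shows that reward errors should be measured in units of $H^{-1/2}$.

## 5 Application II: Must Partial Credit Be Withdrawn?

Proposition 3 and Remark 3 of [1], which adapt [5], give three outcomes $y_\star,y_{\rm med},y_{\rm bad}$ with linearly independent features and an initialization from which ground truth training stays below $r_{\rm G}(y_{\rm med})$ forever. The remedy studied in [1] lowers the reward of $y_{\rm med}$ to the minimum.

Let an output consist of $H$ independent draws from this policy, scored by its last draw. The function $V_{\rm G}(\theta)$ is unchanged, so ground truth training fails for every $H$. This is a finite-context network with $n=0$. By Corollary 1, for any $\epsilon>0$, an error of size $O(H^{-1/2})$ raises $V_{\rm G}$ to at least $r_{\rm G}(y_\star)-\epsilon$ in time independent of $H$ and keeps it there.

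For large $H$, this proxy preserves every strict preference and nearly all of the partial credit. A vanishing error thus turns an infinite training time into a bounded one.

## 6 Related Work

**What reward errors do to policy gradient.** The closest work is [1], which introduced the harmful, benign and beneficial categories and whose model we use in Section 3.5. Attraction to suboptimal outputs was studied in [4, 5]. The idea that a limited learner may profit from a reward different from the designer's appears in [6]. With KL regularization, a log-likelihood-ratio reward makes a chosen policy the maximizer [7]. Theorem 3 concerns unregularized training, where the target is generally not a stationary point.

**Limits of reward model evaluation.** Razin et al. [2] show that a perfectly accurate reward model can teach arbitrarily slowly if it induces low reward variance. Verifiers with identical confusion matrices can drive a log-linear policy to opposite outcomes [8], and rewards with identical ordinal scores can teach differently [9]. In Corollary 2, both proxies also converge uniformly to the ground truth, and one pair works for a whole class of networks.

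**Reward poisoning.** Zhang et al. [10] give feasibility and infeasibility thresholds, governed by action gaps, for per-step perturbations against Q-learning. Their fast attacks observe the learner's state. Our fixed reward recovers the relevant state from the output. The instability described in [11] concerns jumps between optimal policies. The endpoints in Theorem 1 may be far from optimal under both rewards.

**Techniques.** The relation between nonlinear functions of empirical and expected occupancies is studied in convex reinforcement learning [12]; Lemma 1 below is a delta-method estimate for the corresponding gradients. Enforcing a constraint by a stiff potential is classical [13], as is the fact that uniformly small changes to an energy can alter its gradient flow [14]. Proposition 2 combines a gradient bound in the spirit of [3] with the stability argument used in [1]. The proof of Theorem 3 uses the standard projection form of Brouwer's theorem.

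## 7 Conclusion

For long outputs, the power of a reward error changes at size $H^{-1/2}$. Below this size, training over bounded time follows the ground truth trajectory. Above it, a fixed reward can dictate the trajectory, subject only to the requirement that the ground truth reward never fall by more than twice the error. For linear softmax policies, fixed rewards reach every policy at any output length.

### 7.1 Limitations and Future Work

**Typical errors.** Our errors are constructed. The results determine what accuracy and error size can certify, but do not show that learned reward models steer in this way.

**Constants and multiple inputs.** The constants in Theorem 1 are far from practical, and $K$ in Proposition 1 can grow exponentially with the context window. We prove the matching lower bound in Theorem 2 for one input. With several inputs, an error tailored to one network might trade gains on one input against losses on another.

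**Short outputs.** Theorem 3 is nonconstructive, its time bound is exponential in $R/\kappa$, and training must stop at time $T$.

## A Deferred Proofs

Throughout, $\sigma=H^{-1/2}$. The adjoint of $J$ is $J^*z=\sum_x\mathcal D(x)J_x^\top z_x$, and (C2) gives $\|J^*\|\le K$.

### A.1 Auxiliary Lemmas

**Lemma 1.** *Let (C1) and (C2) hold at $\theta$, and put $m=\mu_x(\theta)$. Suppose that $f:\mathbb R^k\to\mathbb R$ and $g\in\mathbb R^k$ satisfy $|f(m+z)-f(m)-\langle g,z\rangle|\le M\|z\|^2$ for all $z$. Then*
$$|\mathbb Ef(\psi)-f(m)|\le K\sigma\|g\|+MK^2\sigma^2,\qquad\|\nabla_\theta\mathbb Ef(\psi)-J_x^\top g\|\le K\sigma\|g\|+MK^3\sigma .$$

*Proof.* Holding $m$ and $g$ fixed, write $f(\psi)=f(m)+\langle g,\psi-m\rangle+E(y)$. By (C2), $\mathbb E\|\psi-m\|\le K\sigma$ and $(\mathbb E E^2)^{1/2}\le MK^2\sigma^2$. This gives the first bound. Next,
$$\nabla_\theta\mathbb Ef(\psi)=(\partial_\theta\mathbb E\psi)^\top g+\mathbb E\big[E(y)\nabla\ln\pi_\theta(y|x)\big].$$
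The first term is within $K\sigma\|g\|$ of $J_x^\top g$. By Cauchy–Schwarz and (C1), the second has norm at most $MK^2\sigma^2\cdot K/\sigma$. ∎

**Lemma 2.** *Let $\gamma$ be $K$-regular, let $d$ denote distance to its image, and suppose $d(m)\le1/(2K^3)$. Then $m$ has a unique nearest point $\gamma(s)$, and $s$ depends continuously on $m$. The vector $\nu=m-\gamma(s)$ satisfies $\langle\nu,\gamma'(s)\rangle\le0$ if $s<1$, and*
$$\Big|\tfrac12d(m+z)^2-\tfrac12\|\nu\|^2-\langle\nu,z\rangle\Big|\le\tfrac12\|z\|^2\qquad\text{for all }z.\tag{3}$$

*Proof.* Let $\gamma(s)$ be any nearest point. First-order optimality gives $(s'-s)\langle\nu,\gamma'(s)\rangle\le0$ for all $s'\in[0,1]$, which proves the sign claim. For $a=\gamma(s')-\gamma(s)$, Taylor's theorem and regularity now give
$$\langle\nu,a\rangle\le\tfrac K2\|\nu\||s'-s|^2\le\tfrac{K^3}{2}\|\nu\|\|a\|^2\le\tfrac14\|a\|^2.$$
Therefore
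$$\tfrac12\|m+z-\gamma(s')\|^2-\tfrac12\|\nu\|^2-\langle\nu,z\rangle=\tfrac12\|z-a\|^2-\langle\nu,a\rangle\ge\tfrac12\|z-a\|^2-\tfrac14\|a\|^2\ge-\tfrac12\|z\|^2.$$
Minimizing over $s'$ gives the lower bound in (3), and taking $s'=s$ gives the upper bound. By (3), $\nu$ is the gradient of $d^2/2$ at $m$, so the nearest point is unique. Continuity follows from uniqueness and compactness. ∎

### A.2 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Choose $c>0$ such that all entries along the paths are at least $2c$, and take $K\ge1/c$. At every $\theta$ relevant to Definition 1, all entries of the profiles, and hence of the next-token tables, are at least $c$. The constants below are uniform over this compact set of tables and over $H$. Condition (C1) holds because the logits are $L$-Lipschitz.

Fix $x$. Successive $(n+1)$-grams form a Markov chain whose transition matrix $Q$ satisfies $Q^{n+1}\ge c^{n+1}$ entrywise. Its stationary law $\mu_x$ is unique and smooth in the logits, so $J_x$ is bounded. With $\Pi=\mathbf 1\mu_x^\top$, Doeblin's bound gives, for some $\beta\in(0,1)$ and all $h\ge1$,
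$$\|Q^h-\Pi\|=\|(Q-\Pi)^h\|=O(\beta^h).$$
By the product rule, the $\theta$-derivative of $(Q-\Pi)^h$ is $O(h\beta^h)$. Thus the law of the $h$-th gram equals $\mu_x$ up to $O(h\beta^h)$, in both value and derivative. Taking $h=H$, or averaging over $h$, gives (C3). Averaging also shows that $\mathbb E\psi-\mu_x$ and its derivative are $O(1/H)$.

The same mixing bound shows that the Doob martingale of $H\psi$ has bounded increments. Azuma's inequality, applied to each coordinate, yields $\mathbb E\|\psi-\mu_x\|^4=O(H^{-2})$. This proves (C2).

For (C4), let $F$ map a logit table to its profile. It has the smooth right inverse
$$G(m)_{b,a}=\ln\frac{m(b,a)}{\sum_{a'}m(b,a')},\qquad b\in\mathcal V^n,\ a\in\mathcal V,\ m\in\mathcal M .$$
The logits $\ell_x$ for input $x$ differ from $G(\mu_x)$ only by a shift in each context, and $F$ is invariant under such shifts. Hence $\partial F(\ell_x)\,\partial G(\mu_x)z=z$ for every $z$ tangent to $\mathcal M$. By convexity, $p_x-\mu_x$ is tangent to $\mathcal M$. Since $\partial\ell$ has a right inverse of norm at most $L$, we can solve
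$$\partial\ell\,u=\big(\partial G(\mu_x)(p_x-\mu_x)\big)_x$$
with $\|u\|=O(\|p-\mu\|)$. Then $Ju=p-\mu$ exactly. ∎

*Proof of Proposition 2.* Cauchy–Schwarz and (C1) give $\|\nabla V_{\rm P}-\nabla V_{\rm G}\|\le K\delta\sqrt H$. As long as $\Delta_t=\|\theta_t-\theta_t^{\rm G}\|$ has stayed at most one,
$$\Delta_t\le\int_0^t\big(K\Delta_\tau+K\delta\sqrt H\big)\,d\tau.$$
Grönwall's inequality gives the stated bound. That bound is less than one on $[0,T]$, so it holds throughout. ∎

### A.3 Proof of Theorem 1

Set
$$\lambda=\frac A\delta=\frac1{A\sigma},\qquad\omega=\delta\sqrt{2/A},\qquad\rho=\frac{5K^3}{\lambda}=\frac{5K^3\delta}{A}.$$
The penalty in (2) is $f_x(\psi)$, where $f_x(m)=\frac\lambda2\min\{\operatorname{dist}(m,\Gamma_x)^2,\omega^2\}$. Our choices of $A$ and $H$ imply
$$\sigma\le A^{-3},\qquad\sqrt K\rho\le\frac\omega2\le\delta\le\frac1A\le\frac1{2K^3}.\tag{4}$$

Call $\theta$ *confined* if $\sum_x\mathcal D(x)\operatorname{dist}(\mu_x(\theta),\Gamma_x)^2\le\rho^2$. Each distance is then at most $\sqrt K\rho$, so (C1)–(C4) and Lemma 2 apply. At a confined point write
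$$p_x=\gamma_x(s_x)\ \text{for the nearest point to }\mu_x,\qquad\nu_x=\mu_x-p_x,\qquad g_x=\nabla v_x(\mu_x).$$
Then $\|\nu\|\le\rho$ and $\|g\|\le K$.

**Step 1: the proxy gradient.** We claim that at a confined point, for all $z$,
$$|f_x(\mu_x+z)-f_x(\mu_x)-\lambda\langle\nu_x,z\rangle|\le3\lambda\|z\|^2.$$
If $\|z\|\le\omega/2$, the truncation is inactive and (3) applies. Otherwise, the difference of values is at most $\lambda\omega^2/2\le2\lambda\|z\|^2$. The linear term is at most $\lambda\|z\|^2$, since $\|\nu_x\|\le\omega/2$.

Apply Lemma 1 with $M=3\lambda$ and $\|\lambda\nu_x\|\le\lambda\delta=A$. Adding (C3) and averaging over inputs gives
$$\nabla V_{\rm P}=J^*(g-\lambda\nu)+e,\qquad\|e\|\le KA\sigma+\frac{3K^3}{A}+K\sigma\le\frac{4K^3}{A}\le1.\tag{5}$$

**Step 2: training stays confined.** Suppose $\|\nu\|=\rho$, and apply (C4) to $p$. It gives $u$ with $\|u\|\le K\rho$ and
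$$-\langle J^*\nu,u\rangle=-\langle\nu,Ju\rangle\ge\rho^2-K\rho^3\ge\rho^2/2.$$
Hence $\lambda\|J^*\nu\|\ge\lambda\rho/(2K)=\frac52K^2$. By (3) and (5),
$$\frac d{dt}\tfrac12\|\nu\|^2=\langle J^*\nu,\nabla V_{\rm P}\rangle\le\|J^*\nu\|\big(K^2+1-\lambda\|J^*\nu\|\big)<0.$$
Initially $\nu=0$. At a first time with $\|\nu\|=\rho$, this derivative would have to be nonnegative. So $\theta_t$ is confined for all $t$. By Lemma 2 and (4), each $s_x(t)$ is continuous, $s_x(0)=0$, and $\|\mu_x(\theta_t)-\gamma_x(s_x(t))\|\le\delta$.

**Step 3: the gradient is large before the endpoint.** Suppose $s_x\le1-\delta$ for some $x$. Obtain $p'$ from $p$ by replacing $p_x$ with $\gamma_x(s_x+\delta)$. Let $\tau$ be the tuple equal to $\gamma_x'(s_x)$ at $x$ and zero elsewhere. Then
$$\|p'-\mu\|\le K\delta+\rho\le2K\delta,\qquad\|p'-\mu-\delta\tau\|\le\tfrac K2\delta^2+\rho\le\frac{6K^3\delta}{A}.$$
Applying (C4) to $p'$ and using $\delta\le1/A$ gives $u$ with
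$$\|u\|\le2K^2\delta,\qquad\|Ju-\delta\tau\|\le\frac{10K^3\delta}{A}.$$
By Lemma 2, $\langle\nu_x,\gamma_x'(s_x)\rangle\le0$. The slope assumption and the Hessian bound on $v_x$ give
$$\langle g_x,\gamma_x'(s_x)\rangle\ge\frac1K-K^2\|\nu_x\|\ge\frac1{2K}.$$
Since $\mathcal D(x)\ge1/K$, it follows that $\langle g-\lambda\nu,\tau\rangle\ge1/(2K^2)$. Also $\|g-\lambda\nu\|\le6K^3$. By (5),
$$\langle\nabla V_{\rm P},u\rangle\ge\delta\Big(\frac1{2K^2}-\frac{60K^6}{A}-\frac{8K^5}{A}\Big)\ge\frac{\delta}{4K^2}.$$
Dividing by the bound on $\|u\|$, we conclude that
$$\frac d{dt}V_{\rm P}(\theta_t)=\|\nabla V_{\rm P}(\theta_t)\|^2\ge\frac1{64K^8}\quad\text{whenever some }s_x(t)\le1-\delta.\tag{6}$$

**Step 4: arrival and permanence.** Let $\bar v_t=\sum_x\mathcal D(x)v_x(\gamma_x(s_x(t)))$ and $\bar v^\star=\sum_x\mathcal D(x)v_x(\gamma_x(1))$. By (2), (C3) and confinement,
$$|V_{\rm P}(\theta_t)-\bar v_t|\le\delta+K\sigma+K\rho\le2\delta.\tag{7}$$
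The slope of each $v_x\circ\gamma_x$ lies in $[1/K,K^2]$. So $V_{\rm P}$ can increase by at most $K^2+4\delta<2K^2$ in total. By (6), there is a time $t_0\le128K^{10}$ at which every $s_x(t_0)>1-\delta$.

For $t\ge t_0$, monotonicity of $V_{\rm P}$ and (7) give $\bar v_t\ge\bar v_{t_0}-4\delta$. Therefore, for each $x$,
$$\frac{1-s_x(t)}{K^2}\le\bar v^\star-\bar v_t\le K^2\delta+4\delta\le5K^2\delta.$$
Thus $s_x(t)\ge1-5K^4\delta$ for all $t\ge128K^{10}$. ∎

### A.4 Proof of Theorem 2

**(a)** Let $h_x=v_x\circ\gamma_x$. The function
$$s\mapsto\max_{s'\le s}h_x(s')-\tfrac12\operatorname{dd}(\gamma_x)$$
is continuous, nondecreasing, and within $\frac12\operatorname{dd}(\gamma_x)$ of $h_x$. Approximate it by a Bernstein polynomial, which is also nondecreasing, and add a small positive multiple of $s$. This gives a polynomial $P_x$ with $P_x'>0$ and $|P_x-h_x|\le\frac12\operatorname{dd}(\gamma_x)+\eta/4$ on $[0,1]$.

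Since $\Gamma_x$ is an embedded $C^2$ arc, the function $\gamma_x(s)\mapsto P_x(s)-h_x(s)$ extends to a $C^2$ function on a neighborhood of $\Gamma_x$. Multiplying by a cutoff supported close enough to $\Gamma_x$ gives a compactly supported $C^2$ function $b_x$ with
$$(v_x+b_x)\circ\gamma_x=P_x,\qquad|b_x|\le\tfrac12\operatorname{dd}(\gamma_x)+\eta/2.$$

Apply Lemma 1 to $b_x$. It shows that the reward $r_{\rm G}(x,y)+b_x(\psi(x,y))$ satisfies (C3) with $v_x+b_x$ in place of $v_x$ and some constant $K'\ge K$. This constant is independent of $H$ and of the policy. Enlarge $K'$ so that it bounds the first two derivatives of each $v_x+b_x$ and so that $P_x'\ge1/K'$. The other conditions remain true when $K$ increases.

Now apply Theorem 1 to this reward with constant $K'$. For large $H$, the additional penalty is at most $\eta/2$, which proves (a).

**(b)** Let $s_1\le s_2$ attain the drawdown. Let $t_1\le t_2$ be the first times at which $s(t)$ equals $\min\{s_1,1-\epsilon\}$ and $\min\{s_2,1-\epsilon\}$, respectively. By (C3) and the Lipschitz bounds,
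$$|V_{\rm G}(\theta_{t_i})-v(\gamma(s_i))|\le K\sigma+K\epsilon+K^2\epsilon\qquad(i=1,2).$$
Combining this with (1) gives $\operatorname{dd}(\gamma)\le2\|r_{\rm P}-r_{\rm G}\|_\infty+2K\sigma+4K^2\epsilon$. ∎

### A.5 Proof of Theorem 3

Directions orthogonal to $U$ do not change the policy. We may therefore project $\theta^\star-\theta_0$ onto $U$, which does not increase $R$.

For $w\in U$, training on $\langle w,\phi\rangle$ gives a trajectory $\theta_t^w\in\theta_0+U$. Writing $z=\phi(x,y)-\phi(x,y')$, its velocity is
$$\Sigma(\theta_t^w)w=\mathbb E_x\sum_{y,y':\ \langle w,z\rangle>0}\pi_{\theta_t^w}(y|x)\,\pi_{\theta_t^w}(y'|x)\,\langle w,z\rangle\,z.\tag{8}$$

Let $B$ be the closed unit ball of $U$. The map
$$w\mapsto\operatorname{Proj}_B\big(w+\theta^\star-\theta_T^w\big)$$
is continuous from $B$ to itself, so it has a fixed point $w$ by Brouwer's theorem. Either $\theta_T^w=\theta^\star$, as required, or
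$$\|w\|=1\quad\text{and}\quad\theta^\star-\theta_T^w=cw\ \text{ for some }c>0.$$
We rule out the second case.

Let $\Delta=\theta_T^w-\theta_0$. By (8), $\langle w,\Delta\rangle\ge0$. Hence $R^2=\|\Delta+cw\|^2\ge\|\Delta\|^2$.

Let $a$ be a unit vector attaining the inner maximum in the definition of $\kappa$ for this $w$. Every coefficient in (8) is nonnegative, so the triangle inequality gives $\langle a,\dot\theta_t^w\rangle\ge\kappa\|\dot\theta_t^w\|$. The trajectory on $[0,T]$ thus has length at most $\|\Delta\|/\kappa\le R/\kappa$.

Since $\|\phi\|\le1$, it follows that $\pi_{\theta_t^w}\ge e^{-2R/\kappa}\pi_{\theta_0}$ pointwise for $t\le T$. The identity $\operatorname{Var}f=\min_b\mathbb E(f-b)^2$ then gives $w^\top\Sigma(\theta_t^w)w\ge\lambda_0e^{-2R/\kappa}$. Consequently,
$$R\ge\langle w,\Delta\rangle=\int_0^Tw^\top\Sigma(\theta_t^w)w\,dt\ge T\lambda_0e^{-2R/\kappa},$$
which contradicts the choice of $T$.

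For gradient ascent, the final iterate is again continuous in $w$, and each increment is a positive multiple of (8). The same argument applies with the integrals replaced by sums weighted by the step sizes. ∎
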